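# A Short Proof of the Uniform Convergence Rate of Partitioning Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the uniform convergence rate that Cattaneo and Farrell obtained for partitioning estimators of a regression function and its derivatives. The setting is theirs: i.i.d. data, a design density bounded above and away from zero on a rectangle, a bounded conditional moment of order $2+\eta$, and $N\to\infty$ cells of comparable shape with $N\log N=o(n)$. The proof rests on one scalar inequality and on the fact that two large errors rarely share a cell. It also removes a squared logarithm from their additional rate restriction. Smoothness is stated in Hölder form, which repairs the bias term in the 2011 statement of their theorem. The mean-square rate and a Bahadur representation for linear functionals bounded in the uniform norm follow in a few more lines.

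**Keywords:** nonparametric regression, partitioning, uniform convergence, heavy tails, Bahadur representation.

**JEL Classification:** C14, C21.

## 1 INTRODUCTION

Uniform convergence rates are a basic input to nonparametric and semiparametric inference, and applications often need them when the outcome has few finite moments. For the *partitioning* estimator, which fits a separate polynomial in each cell of a partition, such rates were established by Cattaneo and Farrell (2011), henceforth CF. Their central result, Theorem 2, gives a family of uniform rates that trades moments against the number of cells and includes the optimal rate of Stone (1982).[^1]

This paper gives a simpler proof of that theorem. All the concentration needed comes from one lemma about sums over cells, which is proved from two observations. First,

$$
\exp\big(y\,\mathbb 1\{|y|\le1\}\big)\le 1+y+y^2\qquad\text{for every } y\in\mathbb R. \tag{1}
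$$

The left side is truncated and the right side is not. Hence (1) controls the small terms of a sum without recentering them or estimating a truncation bias. Second, the truncation level can be chosen so that, with probability approaching one, no cell contains two large terms. The large terms in a cell then contribute no more than the sample maximum.

Three further results come at little cost, under the assumptions of Section 2. First, CF's family of rates is implied by a single bound with no free parameter, and their rate restriction can be weakened. Second, that bound holds almost surely when the number of cells grows at least polynomially. Third, their mean-square rate and a sharper form of their Bahadur representation follow from the same cellwise inequality. We do not revisit their mean-square error expansion or central limit theorem.

One qualification is necessary. When the polynomial degree is at least the assumed number of derivatives, the bias term printed in CF requires the highest derivatives to be Lipschitz. Without some such strengthening the statement is false, as Section 2.1 shows. With it in that case, and with no added condition otherwise, we recover their theorem in full.

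Section 2 introduces the estimator and discusses earlier work. Section 3 states the convergence rates and Section 4 the Bahadur representation. The appendix contains complete proofs.

[^1]: Result numbers refer to the version dated October 5, 2011. A revision was published in 2013.

## 2 THE ESTIMATOR AND THE LITERATURE

### 2.1 THE ESTIMATOR

Write $\mu(x)=\mathbb E[Y\mid X=x]$ and $\varepsilon_i=Y_i-\mu(X_i)$.

**Assumption 1.**

- (a) The observations $(Y_i,X_i')$, $i\ge1$, are independent copies of $(Y,X')$.
- (b) The support $\mathcal X\subset\mathbb R^d$ of $X$ is a product of compact intervals.
- (c) For some $\eta\ge0$, $\mathbb E[|Y|^{2+\eta}\mid X]\le C$.
- (d) $X$ has a Lebesgue density $f$ with $0<c\le f\le C$ on $\mathcal X$.
- (e) $\mu$ has $S$ continuous derivatives on a neighborhood of $\mathcal X$. For some $\alpha\in[0,1]$, those of order $S$ are Hölder continuous on $\mathcal X$ with exponent $\alpha$.

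Let $J_n\to\infty$, and divide $\mathcal X$ into $J_n^d$ nonrandom rectangles $P_j$ whose sides all have length between $c/J_n$ and $C/J_n$. Fix $K\ge1$. On each cell, $\hat\mu$ is a least squares polynomial of total degree at most $K-1$, computed from the observations in that cell. Any solution may be used if there are several. For a multi-index $m$, the derivative $\partial^m\hat\mu$ is taken cell by cell. We abbreviate

$$
N=J_n^d,\qquad L=\log N,\qquad \bar n=n/N,\qquad p=2+\eta,\qquad \rho=(S+\alpha)\wedge K .
$$

**Remarks on Assumption 1.**

i. Parts (a)–(d) are CF's conditions. With $\alpha=0$, so is part (e), because continuous derivatives are bounded on $\mathcal X$. The Hölder formulation is standard; see Cattaneo, Farrell, and Feng (2020, Assumption 1).

ii. CF state their rates with $(S+1)\wedge K$ in place of $\rho$. If $K\le S$, the two agree for every $\alpha$. If $K>S$, they agree for $\alpha=1$, the Lipschitz condition under which the Taylor remainder in CF's equation (A.1) is valid.

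iii. Continuity of the derivatives does not suffice when $K>S$. Take $X$ uniform on $[0,1]$, $Y=|X|^{3/2}$, $S=1$, $K=2$, and $J_n=\lceil n^{1/10}\rceil$ equal cells. CF's Theorem 2, with $s=\xi=0$, would give $\|\hat\mu-\mu\|_\infty^2=O_p(J_n^{-4})$. By scaling, however, the uniform distance on $[0,h)$ from $x^{3/2}$ to the affine functions is a positive constant times $h^{3/2}$. Hence $\|\hat\mu-\mu\|_\infty^2\ge cJ_n^{-3}$ for every sample.

### 2.2 RELATED LITERATURE

The closest argument is CF's own. We keep its reduction to cellwise least squares, with a rescaled basis and a Taylor approximation. CF then apply Bernstein's inequality three times: to the Gram matrices, the cell counts, and the truncated scores. They recenter the truncated and tail parts of the scores, bound the tail part through its variance, and choose a different truncation level for each rate in their family. Lemma A.1 below replaces all of these steps and uses no concentration theorem.

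Later work covers more general estimators with heavier tools. Belloni, Chernozhukov, Chetverikov, and Kato (2015) treat series estimators using noncommutative Khinchin inequalities and entropy bounds. Chen and Christensen (2015) use matrix exponential inequalities, allow dependent regressors, and need the higher moment only unconditionally. For local bases, their Lemma 2.3 requires $N^{1+2/\eta}\log n=O(n)$, which is stronger than CF's restriction by a power of a logarithm. Cattaneo, Farrell, and Feng (2020) and Cattaneo, Feng, and Shigida (2024) study general local bases and M-estimators. Peng (2026) derives uniform rates by perturbing the least squares solution, with sub-Gaussian errors in the applications.

The ideas behind Lemma A.1 have classical sources. Inequality (1) is a hard-threshold variant of the device of Catoni (2012), who dominates an influence function by $\log(1+y+y^2/2)$. Truncation without recentering, and the principle that a heavy-tailed sum has one big jump, are familiar from Fuk and Nagaev (1971) and Nagaev (1979). The bound in Lemma A.1(b) can also be deduced from the Fuk–Nagaev inequality and a union bound, so we do not claim its form as new. Our contribution is the direct argument, in which counting pairs of large errors over all cells makes that inequality unnecessary. The general maximal inequalities of Basu and Kuchibhotla (2025) and Chang (2026) carry logarithmic factors in their heavy-tail terms. These are absent here because each observation affects only one cell, and all cells have comparable probability.

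## 3 CONVERGENCE RATES

Let $\|g\|_2^2=\int_{\mathcal X}g^2f$ and $\|g\|_\infty=\sup_{\mathcal X}|g|$.

### 3.1 MEAN-SQUARE CONVERGENCE

We first record the counterpart of CF's Theorem 1.

**Theorem 1.** *Let Assumption 1 hold, $N\log N=o(n)$, and $s\le S\wedge(K-1)$. Then*

$$
\max_{|m|\le s}\|\partial^m\hat\mu-\partial^m\mu\|_2^2=O_p\left(\frac{J_n^{d+2s}}{n}+J_n^{-2(\rho-s)}\right).
$$

### 3.2 UNIFORM CONVERGENCE

The main result needs no further restriction on the partition.

**Theorem 2.** *Let the conditions of Theorem 1 hold.*

*(a) We have*

$$
\max_{|m|\le s}\|\partial^m\hat\mu-\partial^m\mu\|_\infty^2
=O_p\left(\frac{J_n^{d+2s}\log(J_n^d)}{n}+\frac{J_n^{2d+2s}}{n^{1+\eta/(2+\eta)}}+J_n^{-2(\rho-s)}\right).
$$

*(b) In particular, if $\xi\in[0,1]$ and $(N/L)^{\xi(2+\eta)}=O(n^\eta)$, then*

$$
\max_{|m|\le s}\|\partial^m\hat\mu-\partial^m\mu\|_\infty^2
=O_p\left(\frac{J_n^{(2-\xi)d+2s}\log(J_n^d)^\xi}{n}+J_n^{-2(\rho-s)}\right).
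$$

*(c) If also $N\ge n^\kappa$ for some $\kappa>0$ and all large $n$, the bounds in (a) and (b) hold almost surely.*

Part (b) contains CF's Theorem 2, with smoothness read as in Remark ii. They assume $\xi\in[0,1\wedge\eta]$ and, with $0/0=0$,

$$
(N/L)^{\xi(1+2/\eta)}L^2=O(n).
$$

Our condition is vacuous for $\xi=0$. For $\xi>0$ it is theirs with the factor $L^2$ deleted, and $\xi\le\eta$ is not required.

Part (c) likewise contains their Theorem A.1. That result assumes $N\asymp(n/\log n)^\gamma$ with $\gamma\in(0,1)$, and $\eta>2(1+\xi\gamma)/(1-\xi\gamma)$. These conditions give $\xi\gamma(1+2/\eta)<1$, so the restriction in (b) holds.

For $K>S$, $\rho>0$ and $N\asymp(n/\log n)^{d/(2\rho+d)}$, the choice $\xi=1$ is allowed as soon as $\eta\ge d/\rho$. The uniform error then has Stone's order $(\log n/n)^{(\rho-s)/(2\rho+d)}$. Chen and Christensen (2015) obtain the same moment threshold for spline and wavelet estimators of $\mu$.

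The middle term in (a) is the effect of a single outlier, and errors of this size do occur when the error law may vary with $n$. Take $K=1$, $\mu=0$, a uniform design and equal cells. Independently of $X$, let $\varepsilon=\pm n^{1/p}$ with probability $1/(2n)$ each, and $\varepsilon=0$ otherwise, so that $\mathbb E|\varepsilon|^p=1$. Exactly one error is nonzero with probability at least $1/e$. By Lemma A.1(a), all cell counts are below $2\bar n$ with probability approaching one. On both events, $\|\hat\mu\|_\infty\ge n^{1/p}/(2\bar n)$, whose square has the order of the middle term with $s=0$.

## 4 BAHADUR REPRESENTATION

Let $u_j$ be the coordinatewise increasing affine map from the closure of $P_j$ onto $[0,1]^d$. Let $R(u)$ list the monomials of degree at most $K-1$, starting with the constant. Set $R_j(x)=R(u_j(x))$ on $P_j$ and $R_j(x)=0$ elsewhere, so that $\hat\mu=\sum_jR_j'\hat\beta_j$. We consider the same functionals as CF.

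**Assumption 2.** The real functional $\theta$ is linear on the span of $\mu$ and the entries of the $R_j$. On that span, $|\theta(g)|\le C\max_{|m|\le s}\|\partial^mg\|_\infty$, with $C$ independent of $n$.

Let $\Theta_j$ be the vector obtained by applying $\theta$ to each entry of $R_j$. CF's smoothing weight is

$$
\Psi_n(x)=\sum_{j=1}^N\Theta_j'\,\mathbb E[R_j(X)R_j(X)']^{-1}R_j(x).
$$

**Theorem 3.** *Under Assumption 2 and the conditions of Theorem 1,*

$$
\theta(\hat\mu)-\theta(\mu)=\frac1n\sum_{i=1}^n\Psi_n(X_i)\varepsilon_i+O_p\left(\frac{J_n^{d+s}}{n}+J_n^{-(\rho-s)}\right).
$$

The remainder in CF's Theorem 4 has an additional term that depends on $\xi$. Theorem 3 shows that this term can be dropped, even when only the conditional second moment is bounded.

## A PROOFS OF THE THEOREMS

The constants $c,C>0$ do not depend on $n$ or $j$ and may change between lines. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. The conditions of Theorem 1 are in force and $n$ is large. Thus $\bar n/L\to\infty$, $\mathbb P[X\in P_j]\le C/N$, and $\mathbb E[|\varepsilon_i|^p\mid X_i]\le C$.

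Inequality (1) is elementary. If $|y|\le1$, the exponential series gives $e^y\le1+y+(e-2)y^2$. If $|y|>1$, the left side equals one and $y+y^2\ge0$.

### A.1 PRELIMINARY LEMMAS

**Lemma A.1.** *Let $w_n:\mathcal X\to[-1,1]$ be nonrandom and measurable, and put $w_{ij}=\mathbb 1_{P_j}(X_i)w_n(X_i)$. Then*

$$
\text{(a)}\quad\max_j\Big|\sum_{i=1}^n(w_{ij}-\mathbb Ew_{ij})\Big|=O_p\big(\sqrt{\bar nL}\big),
\qquad
\text{(b)}\quad\max_j\Big|\sum_{i=1}^nw_{ij}\varepsilon_i\Big|=O_p\big(\sqrt{\bar nL}+n^{1/p}\big).
$$

*Proof.* For (a), let $\zeta_{ij}=w_{ij}$ and $t=\sqrt{\bar n/L}$. For (b), let $\zeta_{ij}=w_{ij}\varepsilon_i$, which has mean zero, and $t=\sqrt{\bar n/L}+n^{1/p}/L$. In both cases $n\mathbb E\zeta_{1j}^2\le C_0\bar n\le C_0t^2L$ for a constant $C_0$, and the claimed bound is $O_p(tL)$. Call $\zeta_{ij}$ *large* if $|\zeta_{ij}|>t$, and discard the large terms:

$$
T_j=\sum_{i=1}^n\zeta_{ij}\mathbb 1\{|\zeta_{ij}|\le t\}-n\mathbb E\zeta_{1j}.
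$$

Apply (1) with $y=\pm\zeta_{ij}/t$. By independence and $1+z\le e^z$,

$$
\mathbb Ee^{\pm T_j/t}\le e^{\mp n\mathbb E\zeta_{1j}/t}\left(1\pm\frac{\mathbb E\zeta_{1j}}{t}+\frac{\mathbb E\zeta_{1j}^2}{t^2}\right)^n\le e^{C_0L}.
$$

Markov's inequality and a union bound give, for every $A>0$,

$$
\mathbb P\Big[\max_j|T_j|>(C_0+A)tL\Big]\le2N^{1-A}. \tag{A.1}
$$

Hence $\max_j|T_j|=O_p(tL)$. This proves (a), where $t>1$ and no term is large.

In (b), $\mathbb P[|\zeta_{ij}|>t]\le C/(Nt^p)\le CL^p/(Nn)$. A union bound over cells and pairs of observations gives

$$
\mathbb P[\text{some cell has two large terms}]\le Nn^2\left(\frac{CL^p}{Nn}\right)^2=\frac{C^2L^{2p}}{N}\to0. \tag{A.2}
$$

Outside this event, the discarded part of each sum is at most $\max_{i\le n}|\varepsilon_i|\le(\sum_{i\le n}|\varepsilon_i|^p)^{1/p}=O_p(n^{1/p})$ in absolute value. $\square$

**Lemma A.2.** *Let $Z_j=\sum_{i=1}^nR_j(X_i)\varepsilon_i$. On an event $\mathcal E_n$ with $\mathbb P[\mathcal E_n]\to1$, for all $j$ and all $|m|\le s$,*

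$$
\sup_{P_j}|\partial^m\hat\mu-\partial^m\mu|\le CJ_n^s\left(\frac{|Z_j|}{\bar n}+J_n^{-\rho}\right).
$$

*Proof.* Let $r=S\wedge(K-1)$. The derivatives of $\mu$ of order $r$ are Hölder with exponent $\rho-r$. For $K>S$ this is Assumption 1(e), and for $K\le S$ they are continuously differentiable and $\rho-r=1$. Write the Taylor polynomial of degree $r$ at the center of $P_j$ as $R_j'\beta_j$, and put $b=\mu-\sum_jR_j'\beta_j$. Taylor's theorem and the chain rule give

$$
\|\partial^mb\|_\infty\le CJ_n^{|m|-\rho},\qquad \sup_{P_j}|\partial^mR_j|\le CJ_n^{|m|},\qquad |m|\le r. \tag{A.3}
$$

Let $\hat H_j=\sum_iR_j(X_i)R_j(X_i)'$ and $H_j=\mathbb E\hat H_j$. The monomials are linearly independent on $[0,1]^d$, so for some $c_0>0$ and every vector $a$,

$$
a'H_ja\ge c\bar n\int_{[0,1]^d}(a'R(u))^2du\ge c_0\bar n|a|^2.
$$

Lemma A.1(a), applied to each of the finitely many matrix entries, shows that $\mathcal E_n=\{\max_j|\hat H_j-H_j|\le c_0\bar n/2\}$ has probability approaching one. On this event $|\hat H_j^{-1}|\le C/\bar n$. Also, the number of observations in $P_j$, which is the first entry of $\hat H_j$, is at most $C\bar n$.

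With $\delta_j=\hat\beta_j-\beta_j$ and $B_j=\sum_iR_j(X_i)b(X_i)$, the normal equations read

$$
\hat H_j\delta_j=Z_j+B_j. \tag{A.4}
$$

Therefore, on $\mathcal E_n$,

$$
|B_j|\le C\bar nJ_n^{-\rho},\qquad|\delta_j|\le C\big(|Z_j|/\bar n+J_n^{-\rho}\big). \tag{A.5}
$$

Since $\hat\mu-\mu=R_j'\delta_j-b$ on $P_j$, the claim follows from (A.3). $\square$

### A.2 CONVERGENCE RATES

*Proof of Theorem 1.* Square the bound in Lemma A.2 and integrate. On $\mathcal E_n$, the quantity to be bounded is at most

$$
CJ_n^{2s}\Big(\frac1{N\bar n^2}\sum_j|Z_j|^2+J_n^{-2\rho}\Big).
$$

Since $\mathbb E|Z_j|^2\le C\bar n$, Markov's inequality gives the result. $\square$

*Proof of Theorem 2.* Apply Lemma A.1(b) to each entry of $Z_j$:

$$
\max_j\frac{|Z_j|^2}{\bar n^2}=O_p\left(\frac{N^2}{n}\left[\frac LN+n^{-\eta/(2+\eta)}\right]\right).
$$

With Lemma A.2 this proves (a). Under the condition in (b), both terms in the bracket are $O((L/N)^\xi)$, which proves (b).

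For (c), it suffices to show that Lemma A.1 holds almost surely, since $\mathcal E_n$ then occurs for all large $n$. Because $N\ge n^\kappa$, the bound (A.1) is summable in $n$ for a large fixed $A$. Counting $\ell$-tuples instead of pairs in (A.2), some cell has $\ell$ large terms with probability at most $N(CL^p/N)^\ell$. This is summable for a large fixed $\ell$. By the Borel–Cantelli lemma, almost surely $\max_j|T_j|=O(tL)$ and, eventually, every cell has fewer than $\ell$ large terms. Each such term is at most $(\sum_{i\le n}|\varepsilon_i|^p)^{1/p}$ in absolute value, which is $O(n^{1/p})$ almost surely by the strong law. $\square$

### A.3 BAHADUR REPRESENTATION

*Proof of Theorem 3.* Let $v_j=\Theta_j/|\Theta_j|$, with $v_j=0$ if $\Theta_j=0$. The cells are disjoint, so Assumption 2 and (A.3) give

$$
\sum_j|\Theta_j|=\theta\Big(\sum_jR_j'v_j\Big)\le CJ_n^s,\qquad|\theta(b)|\le CJ_n^{s-\rho}.
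$$

The leading term of the representation equals $\sum_j\Theta_j'H_j^{-1}Z_j$. By (A.4), the remainder is

$$
\sum_j\Theta_j'H_j^{-1}\big[B_j-(\hat H_j-H_j)\delta_j\big]-\theta(b).
$$

On $\mathcal E_n$, by (A.5), its absolute value is at most

$$
CJ_n^{s-\rho}+\frac C{\bar n^2}\sum_j|\Theta_j|\,|\hat H_j-H_j|\,|Z_j|.
$$

Each entry of $\hat H_j-H_j$ and of $Z_j$ has mean zero and variance at most $C\bar n$. By the Cauchy–Schwarz inequality, the second term has expectation at most $CJ_n^s/\bar n=CJ_n^{d+s}/n$. Markov's inequality completes the proof. $\square$
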